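# Waiting for Trade with Many Units: From Aggregate Uncertainty to a Market for Lemons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a large opaque market does with its buyers' information when trade may be inefficient. A seller with $k$ units posts prices to short-lived buyers who observe nothing about the past. Their signals about a hidden state are finite and ordered by likelihood ratios. The market breaks down at rate $\lambda$. With commitment and $\lambda$ small given $k$, profit and surplus are both maximized by selling only to buyers with the most favorable signal, subject to one deadline per unit. As $k\to\infty$ and $\lambda k\to0$, commitment delivers the full-information surplus per unit. Without commitment, every limit of passive-belief equilibria with trade is a competitive equilibrium of Akerlof's market, in which the seller knows the state and buyers know nothing. Conversely, if the seller's value is monotone in the state, every regular competitive price arises in this way. With arbitrary beliefs, the limit has the same single-price form, possibly with rents for buyers, provided that delay vanishes and signals matter for a non-vanishing share of the inventory.

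## 1 Introduction

This paper studies whether a decentralized market puts its buyers' information to use when the gains from trade may be negative. Think of a developer with many similar apartments, or a bank placing a bond issue with one investor at a time. Each buyer knows a little about the common value. The seller may know nothing. Buyers do not see how their predecessors responded.

Preusser (2025) analyzes this market with a single unit. When frictions are small, a seller with commitment waits until a deadline for a buyer with the most favorable signal, and thereby maximizes the surplus. Without commitment, and for a seller whose value decreases in the state, he constructs an equilibrium with inefficiently late exit. A single sale, however, never reveals the state. To ask whether the market aggregates information, one needs many units.

With many units, the state is learned, but without commitment only the seller learns it. A market in which the buyers initially hold the information comes to behave like the market of Akerlof (1970), in which the seller holds all of it.

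The first result is the commitment benchmark. For every inventory $k$ and every sufficiently small breakdown rate $\lambda$, Theorem 1 shows that the seller optimally sells only to buyers with the most favorable signal, and exits when sales fall behind a schedule of deadlines. No posted-price outcome has a higher surplus, and the seller keeps all of it. As $k\to\infty$ and $\lambda k\to0$, the commitment profit per unit approaches the full-information surplus. With finitely many states and no breakdowns, Proposition 1 gives the exact leading term of the loss.

The main results concern equilibria in the same limit. Theorem 2 shows that every limit of passive-belief equilibria with trade is a competitive equilibrium of Akerlof's market. There is one price, the seller sells when her true value is below it, and it equals the buyers' average value of the units sold. The set of such outcomes does not depend on anyone's signals. The theorem also covers arbitrary beliefs, with the zero-profit condition weakened to an inequality, if delay vanishes and buyers' signals matter for a non-vanishing share of the inventory. Theorem 3 proves a converse. If the seller's value is monotone, in either direction, every competitive price at which the buyers' payoff changes sign is a limit of equilibrium prices, subject to a nondegeneracy condition.

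These theorems identify what determines the direction of the distortion (Proposition 2). If the seller's value decreases in the state, Preusser's excess trade can persist even though the seller learns the state. If her value increases in the state, whatever trade remains takes place in the lowest states. In an example, a seller with one unit realizes $15/16$ of the full-information surplus, while a large seller cannot trade in any passive-belief equilibrium.

The main difficulty is to prove that waiting for the most favorable signal is exactly optimal, which Theorems 1 and 3 both require. With one unit, waiting is optimal even for a planner who ignores incentives. With many units this is false (Remark 1), so a different argument is needed.

**Related literature.** The model, the waiting strategy, and the use of a break-even price with passive beliefs are from Preusser (2025). Preusser and Speit (2023) compare transparency regimes for a single unit.

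Bose, Orosel, Ottaviani, and Vesterlund (2006, 2008) study a monopolist who sells repeatedly to buyers who observe the history. Herrera and Hörner (2013) study social learning when only investments are observed. Here the seller is constrained by her inventory, and the history is private.

Akkar (2025) and Lauermann and Wolinsky (2016) study aggregation when a single transaction is preceded by many contacts. Their results turn on the tails of the signal distribution. As in the large auctions of Pesendorfer and Swinkels (1997), many units make bounded signals sufficient for learning here.

In Hwang (2018) and Martel, Mirkin, and Waters (2022), adverse selection develops because the owner receives exogenous signals. Here she obtains her information from the buyers. Excess trade in a static market with advantageous selection goes back to de Meza and Webb (1987).

Preusser's proof uses the order of Lehmann (1988). Krishnamurthy (2019) develops related comparisons for repeated observations and two-state controlled sensing. The proof below combines the single-crossing inequality of Karlin and Rubin (1956) with a coupling of Poisson processes. The rate in Proposition 1 uses the change-of-measure method of Lai and Robbins (1985).

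## 2 Model

A seller has $k$ identical units. Each buyer demands one unit.

**States and payoffs.** The state $\omega$ has prior $\mu$ on $\Omega=[\underline\omega,\bar\omega]$, with both endpoints in the support. A sale at price $p$ gives the buyer $v_B(\omega)-p$ and the seller $p-v_S(\omega)$. Both functions are continuous, and $v_B$ is strictly increasing. The surplus $v=v_B-v_S$ is strictly negative below some $\omega_0\in(\underline\omega,\bar\omega)$ and strictly positive above it. Prices lie in $[\min v_B,\max v_B]$. Let $M$ bound $|p-v_S(\omega)|$ over all prices and states.

**Information.** The seller observes a type $y$ in a compact interval $Y$, with a continuous, strictly positive density $g(y|\omega)$. The type may be uninformative. Each buyer observes a signal in a finite set $X\subset\mathbb R$ with $|X|\ge2$. Its probability $f(x|\omega)$ is strictly positive, continuous in $\omega$, and strictly log-supermodular. The type and the signals are independent given $\omega$.

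Write $\bar x=\max X$, $\underline x=\min X$, and $\phi(\omega)=f(\bar x|\omega)$. The function $\phi$ is strictly increasing. Let $\underline\phi>0$ be its minimum.

**Arrivals, trade, and breakdowns.** Buyers arrive at Poisson rate one. The market breaks down at an independent rate $\lambda\ge0$. At each instant the seller may post an *offer* $o=(p,m)$, consisting of a price and a message. Her choice is a measurable function of time, her type, past sale dates, and a private random draw. She does not observe buyers who decline.

A buyer sees only his signal $x$ and the current offer $o$, and accepts with probability $\alpha(x,o)$. The offer therefore sells at rate
$$r_o(\omega)=\sum_x\alpha(x,o)f(x|\omega).$$
Without loss, the seller does not post offers that are surely rejected. Let $N(\omega)$ be the expected number of units sold in state $\omega$. The expected surplus is $\int vN\,d\mu$. A profile *has trade* if $\int N\,d\mu>0$.

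**Beliefs.** Buyers have a uniform prior over calendar time. They therefore weight each set of pairs $(\omega,o)$ by the expected time the market spends in it. This measure is $\sigma$-finite over offers, since at most $k$ sales occur. Conditioning on the offer gives the buyers' belief. Buyers *best reply* if they act optimally given this belief and their signal at almost every posted offer.

The same seller histories are possible in all states, so these beliefs are equivalent to $\mu$. A buyer's posterior value is then strictly increasing in his signal. Hence best replies are *cutoff rules*: if a signal accepts with positive probability, all higher signals accept surely.

Let $r^j(\omega)$ be the probability of the top $j$ signals, so that $r^0=0$ and $r^1=\phi$. A *cutoff rate* is a convex combination of two consecutive functions $r^j$. By log-supermodularity,
$$r^j\text{ is strictly increasing for }1\le j<|X|,\qquad r^j/\phi\text{ is strictly decreasing for }j\ge2.\tag{1}$$

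**Solution concept.** The *commitment profit* is the supremum of the seller's payoff over profiles in which buyers best reply. In an *equilibrium*, the seller also best replies. An equilibrium has *passive beliefs* if buyers hold the same belief at almost all posted offers and act optimally given that belief at every offer, posted or not.

**Benchmark: Akerlof's market.** Suppose that the seller knew the state and buyers had no signals. A price $p$ and a function $q\colon\Omega\to[0,1]$, the share of the inventory sold, form a *single-price outcome* if, $\mu$-almost everywhere,
$$q=1\text{ where }v_S<p,\qquad q=0\text{ where }v_S>p,\qquad\text{and}\qquad\int(v_B-p)\,q\,d\mu\ge0.$$
The outcome is *competitive* if the integral is zero. There may be several competitive outcomes (Wilson, 1980).

## 3 The seller's problem with commitment

### 3.1 Waiting with many deadlines

Let $\tau_1<\tau_2<\cdots$ be the arrival dates of buyers with signal $\bar x$.

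**Theorem 1.** *For every $k$ there is $\bar\lambda_k>0$ such that the following holds for $\lambda\in[0,\bar\lambda_k)$. Among profiles in which buyers best reply, profit and surplus have the same maximum $\bar V_k$. It is attained by a profile of this form:*

- *Type $y$ has finite deadlines $s_1(y),\dots,s_k(y)$. Absent a breakdown, she sells unit $i$ if and only if $\tau_l\le s_l(y)$ for all $l\le i$.*
- *All offers carry the same message and the price $\bar p=\int v_BN\,d\mu\big/\int N\,d\mu$. A buyer accepts if and only if his signal is $\bar x$.*

If $\bar V_k=0$, no offer is made and the price is irrelevant.

With one unit, a sale ends the problem. With many units, a sale to a less optimistic buyer changes the seller's belief and hence all her later deadlines. The proof compares two plans. The first sells a unit now, at an offer with rate $r$, and then reoptimizes. The second keeps waiting. Couple them so that the second sees the same later arrivals, shifted by one exponential waiting time.

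Either plan may stop before the other. Where only the waiting plan continues, continuing is profitable, and the news that the current buyer would accept only strengthens this conclusion. This uses that $r$ is increasing. Where only the first plan continues, the histories can be regrouped into histories at which a deadline has expired. Continuing is then unprofitable even after an $\bar x$-sale, and more so after a sale at rate $r$. This uses that $r/\phi$ is decreasing.

### 3.2 Information aggregation

Write $v^+=\max\{v,0\}$. The full-information surplus per unit is $\int v^+d\mu$.

**Proposition 1.**

*(a) If $k\to\infty$ and $\lambda_kk\to0$, the commitment profit per unit converges to $\int v^+d\mu$.*

*(b) Let $\lambda=0$, and let $\mu$ have finite support not containing $\omega_0$. Let $\omega_+$ be the lowest state in the support above $\omega_0$. Put $\ell(\omega)=\phi(\omega_+)/\phi(\omega)$ and $I=\ell-1-\log\ell$. Then*
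$$\lim_{k\to\infty}\frac{k\int v^+d\mu-\bar V_k}{\log k}=\sum_{\omega<\omega_0}\frac{\mu(\omega)\,|v(\omega)|}{I(\omega)}.$$

**Remark 1.** Buyers' incentives matter for Theorem 1. Take two states and two signals, with $\phi(\underline\omega)=0.5$ and $\phi(\bar\omega)=0.99$. Then $I\approx0.30$. A planner who could sell only to buyers with the *low* signal would have $\ell=0.02$ and $I\approx2.93$. The upper-bound construction in Appendix A.6 applies to that planner, who therefore does strictly better for large $k$. Thus Lemma 1 of Preusser (2025), which ignores incentives, does not extend to many units.

## 4 Equilibria

Consider equilibria with inventories $k\to\infty$, breakdown rates $\lambda_k$, and expected sales $N_k$. Say that they *converge to* $(p,q)$ if $N_k/k\to q$ weakly in $L^2(\mu)$ and
$$\frac1k\,\mathbb E\Big[\sum_{\text{sales}}|\text{price}-p|\Big]\to0.$$
On the set where $q\in\{0,1\}$, weak convergence implies convergence in $L^1(\mu)$.

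### 4.1 The limit is Akerlof's market

The *delay* of an equilibrium is the probability that the breakdown occurs while an offer is posted. An offer is *$\varepsilon$-selective* if it is accepted according to a nonzero cutoff rule with $\alpha(\underline x,o)\le1-\varepsilon$.

**Theorem 2.** *Suppose that a sequence of equilibria with $k\to\infty$ satisfies one of these conditions:*

- *(P) Each equilibrium has passive beliefs and trade, and $\lambda_kk\to0$.*
- *(G) Delay vanishes, and for some fixed $\varepsilon>0$ each equilibrium sells at least $\varepsilon k$ units in expectation at $\varepsilon$-selective offers.*

*Then every subsequence has a further subsequence converging to a single-price outcome. Under (P), this outcome is competitive.*

The theorem requires no monotonicity of $v_S$. Condition (G) allows mixing and arbitrary off-path beliefs, and its first part is automatic when $\lambda_k=0$. The theorem does not characterize equilibria in which delay persists or signals are almost never used.

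The seller can learn the state by selling $\sqrt k$ units at a selective offer and recording how long this takes. The cost per unit of inventory vanishes. She must therefore earn nearly what an informed seller would earn at the highest price that sells quickly, and this is possible only if she behaves like that seller. Under passive beliefs, almost every unit is then sold at approximately the highest posterior value any buyer holds, so buyers break even.

### 4.2 Competitive prices are equilibrium limits

Let
$$A(p)=\int_{\{v_S<p\}}(v_B-p)\,d\mu$$
be the buyers' payoff in Akerlof's market. Call $p\in(\min v_B,\max v_B)$ a *regular competitive price* if $A$ takes both strictly positive and strictly negative values in every neighborhood of $p$, and $\mu(v_S<p,\ v_B\ne p)>0$. The last condition says that buyers remain uncertain about the value of the units sold.

**Theorem 3.** *Let $v_S$ be weakly increasing or weakly decreasing, let $p$ be a regular competitive price, and let $\lambda_kk\to0$. For all large $k$ there is a passive-belief equilibrium with trade in which all offers carry the same message and the same price $p_k$. This price is accepted exactly by buyers with signal $\bar x$, and $p_k\to p$.*

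If $v_S$ decreases, the seller exits when sales are too slow. If $v_S$ increases, she exits when sales are too fast, having inferred that she would rather keep the remaining units.

It is not obvious that she never cuts the price. A cut costs little, since it may apply to a single sale, and it changes her information about a decision involving up to $k$ units. The comparison behind Theorem 1, together with its counterpart for increasing $v_S$, shows that this change never helps her. The only gain from a cut is speed, which is worth $O(\lambda k)$.

### 4.3 The direction of the distortion

**Proposition 2.**

*(a) Let $v_S$ be strictly decreasing, let $\mu$ be atomless with full support, and let $\mathbb E[v_B]<v_S(\underline\omega)$. There is a unique $\omega^*\in(\underline\omega,\omega_0)$ with*
$$v_S(\omega^*)=\mathbb E[v_B\mid\omega\ge\omega^*].$$
*If $\lambda_kk\to0$, passive-belief equilibria with trade exist for large $k$. Along every sequence of them, $N_k/k\to\mathbf 1_{\omega>\omega^*}$ in $L^1(\mu)$.*

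*(b) Let $v_S$ be strictly increasing. In every limit in Theorem 2, $q$ is nonincreasing and the surplus per unit is at most $\max\{0,\mathbb E[v]\}$, the surplus attainable without information.*

*(c) Let $v_S$ be strictly increasing, and suppose that $\mathbb E[v_B\mid\omega\le\omega']<v_S(\omega')$ for all $\omega'\in\operatorname{supp}\mu$ with $\mu([\underline\omega,\omega'])>0$. Then there are $K$ and $c>0$ such that no passive-belief equilibrium has trade when $k\ge K$ and $\lambda k\le c$.*

In part (a), almost the whole inventory is sold in the states $(\omega^*,\omega_0)$, where trade destroys surplus. This is the large-market counterpart of the late exits in Preusser (2025).

**Example.** Let $\omega$ be uniform on $[0,1]$, with $v_S=\omega$ and $v_B=1.5\,\omega-0.1$. Let $\lambda=0$, and let the type be uninformative. The full-information surplus is $0.16$ per unit.

With one unit, there is a passive-belief equilibrium in which the seller posts $\mathbb E[v_B]=0.65$ until an $\bar x$-buyer arrives. Lemma 3(a) below verifies her incentives. The surplus is $0.15$. With many units and commitment, the surplus per unit approaches $0.16$. Yet $\mathbb E[v_B\mid\omega\le\omega']=0.75\,\omega'-0.1<\omega'$. Without commitment, therefore, a sufficiently large seller sells nothing in any passive-belief equilibrium.

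## Appendix A. Proofs: commitment

### A.1 Simple rules

For a finite measure $\nu$ on $\Omega$, write $\langle\nu,h\rangle=\int h\,d\nu$ and $|\nu|=\nu(\Omega)$. Let $\nu h$ be the measure with density $h$ with respect to $\nu$, and put
$$\nu_{i,t}=\nu\,\phi^ie^{-t\phi}.$$
Given the state, $(\tau_1,\dots,\tau_i)$ has density $\phi^ie^{-\tau_i\phi}$. Thus $\nu_{i,t}$ is the unnormalized posterior after any history with $\tau_i=t$.

Let each sale pay $u(\omega)$, where $u$ is continuous and $|u|\le M$. In the *upward case*, some $\omega^\dagger\in\Omega$ satisfies $(\omega-\omega^\dagger)u(\omega)\ge0$ for all $\omega$. In the *downward case*, the reverse inequality holds.

Call a strictly positive continuous function $\chi$ *favorable* if it is nondecreasing in the upward case, or nonincreasing in the downward case. If $h$ equals $u$ times a bounded nonnegative function, then $(\chi-\chi(\omega^\dagger))h\ge0$ for favorable $\chi$. Hence
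$$\langle\nu,\chi h\rangle\ge\chi(\omega^\dagger)\langle\nu,h\rangle.\tag{A.1}$$
The inequality is reversed if $\chi$ is monotone in the other direction.

A *simple rule* for $n$ units sells only to $\bar x$-buyers.

- In the upward case it is a vector $s\in[0,\infty]^n$. Unit $i$ is sold if and only if $\tau_l\le s_l$ for all $l\le i$.
- In the downward case it is either the *null rule*, which sells nothing, or a vector $s\in[0,\infty]^{n-1}$. Under the latter, unit $i$ is sold if and only if $\tau_l>s_l$ for all $l<i$.

The set of simple rules is compact, and
$$N^s(\omega)=\mathbb E_\omega\Big[\sum_ie^{-\lambda\tau_i}\mathbf 1\{\text{the rule sells unit }i\}\Big]$$
is continuous in $s$. Define $W_0=0$ and
$$W_n(\nu)=\max_s\langle\nu,uN^s\rangle,\qquad B_n(\nu)=\langle\nu,u\rangle+W_{n-1}(\nu).$$
Thus $B_n$ is the value of selling one of $n$ units now and continuing optimally. Both functions are convex, positively homogeneous, and Lipschitz in total variation, and $W_n\ge0$. By (A.1), if either is strictly positive at $\nu$, it remains so at $\nu\chi$ for favorable $\chi$.

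Define the *canonical rule* for $(\nu,n)$ as follows, with $\inf\emptyset=\infty$.

- In the upward case, $s_i=\inf\{t\ge0:B_{n-i+1}(\nu_{i,t})\le0\}$. The displayed value is strictly positive for $t<s_i$ and nonpositive for $t\ge s_i$.
- In the downward case, $s_i=\inf\{t\ge0:W_{n-i}(\nu_{i,t})>0\}$. The displayed value is zero for $t<s_i$ and strictly positive for $t>s_i$. The canonical rule is this vector if $W_n(\nu)>0$, and is null otherwise.

The sign patterns follow because $e^{-t\phi}$ is decreasing in the state.

**Lemma 1.** *The canonical rule attains $W_n(\nu)$, and*
$$W_n(\nu)=\max_{z\in[0,\infty]}\int_0^ze^{-\lambda t}B_n(\nu_{1,t})\,dt.\tag{A.2}$$
*Its payoff function $w=uN^s$ satisfies*
$$B_n(\nu\phi)-\langle\nu,\phi w\rangle\le\lambda W_n(\nu).\tag{A.3}$$

*Proof.* Use induction on $n$. After a first sale at $t$, every simple rule continues as a simple rule. For almost every $t$, the vector defined above continues as the canonical rule for $(\nu_{1,t},n-1)$, which is optimal by induction. In the upward case, the sign pattern of $B_n(\nu_{1,t})$ now gives both optimality and (A.2).

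In the downward case, it follows that
$$W_n(\nu)=\max\Big\{0,\int_0^\infty e^{-\lambda t}B_n(\nu_{1,t})\,dt\Big\},$$
and that the canonical rule attains this value. Once the integrand is positive it stays positive. No finite upper limit does better, so (A.2) holds.

By (A.2), for $z>0$,
$$W_n(\nu)\ge\int_0^ze^{-\lambda t}B_n(\nu_{1,t})\,dt+e^{-\lambda z}W_n(\nu_{0,z}).$$
Substitute $W_n(\nu_{0,z})\ge\langle\nu,e^{-z\phi}w\rangle$ and differentiate at $z=0$ to obtain (A.3). ∎

We will also use a standard envelope formula (Milgrom and Segal, 2002). Let $r_t$ be a measurable path of cutoff rates and let $\nu_t=\nu\exp(-\int_0^tr_z\,dz)$. Let $w_t$ be the canonical payoff function for $(\nu_t,n)$. The map $z\mapsto W_n(\nu_z)$ is Lipschitz. It lies above $z\mapsto\langle\nu_z,w_t\rangle$ and touches it at $z=t$. Hence, for almost every $t$,
$$\frac d{dt}W_n(\nu_t)=-\langle\nu_t,r_tw_t\rangle.\tag{A.4}$$

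### A.2 Selling now versus waiting

**Lemma 2.** *Let $r\colon\Omega\to(0,1]$ be continuous and nondecreasing, with $\rho=r/\phi$ nonincreasing. Let $s$ be the canonical rule for $(\nu,n)$ and $w=uN^s$. In both cases,*
$$B_n(\nu r)-\langle\nu,rw\rangle\le2e_n,\qquad\text{where }e_n=\lambda nM|\nu|/\underline\phi.\tag{A.5}$$
*In the upward case, one may subtract*
$$e^{-(\lambda+1)s_1}\big\langle\nu,\ \phi\,|\rho-\rho(\omega^\dagger)|\,|u|\big\rangle\tag{A.6}$$
*from the right side.*

*Proof.* Let $s'$ attain $W_{n-1}(\nu r)$, so that $B_n(\nu r)=\langle\nu,ru(1+N^{s'})\rangle$.

Put $T=\tau_1$ and $\sigma_i=\tau_i-T$. Given the state, $T$ is exponential with rate $\phi$ and independent of $0=\sigma_1<\sigma_2<\cdots$. The *immediate plan* sells unit 1 at date zero and applies $s'$ to the arrivals $\sigma_2,\sigma_3,\dots$. Let $E_i$ be the event that it sells unit $i$. The *waiting plan* applies $s$ to $\tau_1,\tau_2,\dots$. Let $F_i$ be the event that it sells unit $i$. Both sequences of events are decreasing, and
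$$B_n(\nu r)-\langle\nu,rw\rangle=\Big\langle\nu,\ ru\,\mathbb E_\omega\sum_{i=1}^n\big(e^{-\lambda\sigma_i}\mathbf 1_{E_i}-e^{-\lambda\tau_i}\mathbf 1_{F_i}\big)\Big\rangle.\tag{A.7}$$
Define the nonnegative functions
$$K_E(\omega)=\mathbb E_\omega\sum_ie^{-\lambda\tau_i}\mathbf 1_{E_i\setminus F_i},\qquad K_F(\omega)=\mathbb E_\omega\sum_ie^{-\lambda\tau_i}\mathbf 1_{F_i\setminus E_i}.$$

**The upward case.** The expectation in (A.7) equals $D-K_F$, where
$$D=\mathbb E_\omega\sum_ie^{-\lambda\sigma_i}\mathbf 1_{E_i}\big(1-e^{-\lambda T}\mathbf 1_{F_i}\big).$$

*Step 1: $\langle\nu,ruK_F\rangle\ge0$.* Split the sum defining $K_F$ according to the first unit $l$ that the immediate plan fails to sell. The event $(E_{l-1}\setminus E_l)\cap F_l$ is determined by $\tau_1,\dots,\tau_l$. On this event the waiting plan sells unit $l$ and continues canonically. Thus $\langle\nu,uK_F\rangle$ is a sum of Lebesgue integrals of
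$$e^{-\lambda\tau_l}B_{n-l+1}(\nu_{l,\tau_l})$$
over sets on which $\tau_l\le s_l$. It is therefore nonnegative. Since $r$ is favorable, (A.1) gives the claim.

*Step 2: integrating out $T$.* Let $Z_i=\min_{l\le i}(s_l-\sigma_l)^+$. Almost surely, $F_i=\{T\le Z_i\}$. For $z\in[0,\infty]$,
$$\mathbb E_\omega\big[1-e^{-\lambda T}\mathbf 1_{T\le z}\big]=e^{-(\lambda+\phi)z}+\frac\lambda{\lambda+\phi}\big(1-e^{-(\lambda+\phi)z}\big).$$
Hence $\langle\nu,ruD\rangle\le\langle\nu,ruD'\rangle+e_n$, where
$$D'=\mathbb E_\omega\sum_i\mathbf 1_{E_i}\,e^{-\lambda\sigma_i-(\lambda+\phi)Z_i}.$$

*Step 3: regrouping at expired deadlines.* Call $l$ a *record* if $l=1$ or $Z_l<Z_{l-1}$. Assign each $i$ to the unique record $l\le i$ with $Z_l=Z_i$. Terms with $Z_l=\infty$ vanish.

Fix $l$, and fix $\sigma_2,\dots,\sigma_l$ such that $l$ is a record, $Z_l<\infty$, and $E_l$ holds. For $i>l$, the event $\{Z_i=Z_l\}$ is certain if $Z_l=0$. Otherwise it says that $\sigma_j\le s_j-Z_l$ for $l<j\le i$. The event $E_i$ also imposes deadlines on these arrivals. Consequently,
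$$\mathbb E_\omega\Big[\sum_{i\ge l}e^{-\lambda(\sigma_i-\sigma_l)}\mathbf 1_{E_i}\mathbf 1_{Z_i=Z_l}\ \Big|\ \sigma_2,\dots,\sigma_l\Big]=1+N^{s''}(\omega)$$
for a simple rule $s''$ with $n-l$ units that does not depend on $\omega$. Put $h=u(1+N^{s''})$.

At a record, $Z_l=(s_l-\sigma_l)^+$, so $t:=\sigma_l+Z_l\ge s_l$. The density of $(\sigma_2,\dots,\sigma_l)$ is $\phi^{l-1}e^{-\sigma_l\phi}$, and $r=\rho\phi$. The contribution to $\langle\nu,ruD'\rangle$ therefore has Lebesgue density
$$e^{-\lambda t}\langle\nu_{l,t},\rho h\rangle=e^{-\lambda t}\Big(\rho(\omega^\dagger)\langle\nu_{l,t},h\rangle-\big\langle\nu_{l,t},|\rho-\rho(\omega^\dagger)|\,|h|\big\rangle\Big).$$
Since $t\ge s_l$, we have $\langle\nu_{l,t},h\rangle\le B_{n-l+1}(\nu_{l,t})\le0$. Every contribution is thus nonpositive. For $l=1$ there is no integration and $t=s_1$. As $|h|\ge|u|$ and $\phi\le1$, this contribution is at most the negative of (A.6). Steps 1–3 prove the upward case.

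**The downward case.** First suppose that $W_n(\nu)=0$, so $w=0$. Put $h=u(1+N^{s'})$. By (A.2),
$$\Big\langle\nu,\frac\phi{\lambda+\phi}\,h\Big\rangle=\int_0^\infty e^{-\lambda t}\langle\nu_{1,t},h\rangle\,dt\le0.$$
By the reverse of (A.1), the left side stays nonpositive when its integrand is multiplied by $r$. Hence $B_n(\nu r)=\langle\nu,rh\rangle\le e_n$.

Now suppose that $W_n(\nu)>0$, so both plans sell unit 1. Replacing $e^{-\lambda\sigma_i}$ by $e^{-\lambda\tau_i}$ changes (A.7) by at most $e_n$. It remains to show that $\langle\nu,ru(K_E-K_F)\rangle\le e_n$.

For $K_E$, split according to the last unit $l$ sold by the waiting plan. The event $(F_l\setminus F_{l+1})\cap E_{l+1}$ is determined by $\tau_1,\dots,\tau_l$ and implies $\tau_l\le s_l$. The immediate plan continues with a simple rule. Its value is at most $W_{n-l}(\nu_{l,\tau_l})$, which is almost surely zero on this event. Thus $\langle\nu,uK_E\rangle\le0$, and the reverse of (A.1) gives $\langle\nu,ruK_E\rangle\le0$.

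For $K_F$, split according to the last unit $l$ sold by the immediate plan. The event $E_l\setminus E_{l+1}$ is determined by $\sigma_2,\dots,\sigma_l$. Fix these values. Then $F_{l+1}$ holds exactly when $\tau_l$ exceeds
$$t_0=\sigma_l+\max_{j\le l}(s_j-\sigma_j)^+.$$
If $\tau_l=t>t_0$, the waiting plan continues with the canonical payoff function $w_t$ for $(\nu_{l,t},n-l)$. By (A.4), the contribution to $\langle\nu,(\lambda+\phi)uK_F\rangle$ is
$$\int_{t_0}^\infty e^{-\lambda t}\langle\nu_{l,t},(\lambda+\phi)w_t\rangle\,dt=e^{-\lambda t_0}W_{n-l}(\nu_{l,t_0})\ge0,$$
or zero if $t_0=\infty$. Since $\rho$ is favorable, (A.1) gives $\langle\nu,\rho(\lambda+\phi)uK_F\rangle\ge0$. Therefore
$$\langle\nu,ruK_F\rangle\ge-\lambda\langle\nu,\rho uK_F\rangle\ge-e_n.\qquad∎$$

### A.3 Verification

In the *auxiliary problem*, a seller with $k$ units and initial measure $\nu$ chooses a cutoff rate at each instant, as a function of her history. She receives $u(\omega)$ per sale. She also pays a penalty $\delta\ge0$ for each sale made at a rate that is not a multiple of $\phi$.

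**Lemma 3.** *The auxiliary problem has value $W_k(\nu)$ in each of the following cases.*

*(a) $u$ is upward or downward, and $\delta\underline\phi^2\ge2\lambda kM$.*

*(b) $u=v$, $\delta=0$, $\nu=\mu g(y|\cdot)$, and $\lambda<\bar\lambda_k$, where $\bar\lambda_k>0$ does not depend on $y$.*

*Proof.* The canonical rule attains $W_k(\nu)$. For the upper bound, let $\pi(r)\in\{0,\delta\}$ be the penalty at rate $r$. It suffices to show that
$$B_n(\tilde\nu r)-\pi(r)\langle\tilde\nu,r\rangle\le\langle\tilde\nu,rw\rangle+\lambda W_n(\tilde\nu)\tag{A.8}$$
for every $n\le k$, every reachable unnormalized posterior $\tilde\nu$, and every cutoff rate $r$. Here $w$ is canonical for $(\tilde\nu,n)$.

To see that this suffices, use induction on $n$. Until the next sale, a strategy prescribes a deterministic path $r_t$, with posteriors $\tilde\nu_t$. By the induction hypothesis, (A.8), and (A.4), its payoff is at most
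$$\int_0^\infty e^{-\lambda t}\big[B_n(\tilde\nu_tr_t)-\pi(r_t)\langle\tilde\nu_t,r_t\rangle\big]dt\le-\int_0^\infty\frac d{dt}\big[e^{-\lambda t}W_n(\tilde\nu_t)\big]dt\le W_n(\tilde\nu).$$

For $r=a\phi$ with $a\in[0,1]$, inequality (A.8) follows from (A.3) and homogeneity. Every other cutoff rate satisfies $r\ge\phi$ and, by (1), the hypotheses of Lemma 2.

In case (a), the penalty term is at least $\delta\underline\phi|\tilde\nu|$. This covers the error in (A.5).

In case (b), every reachable posterior has the form $\tilde\nu=\mu\,a\,d$. Here $a$ is $g(y|\cdot)$ times at most $k$ nonzero cutoff rates, and $d=\exp(-\int r_t\,dt)$ is nonincreasing in the state. Each nonzero cutoff rate varies across states by a factor of at most $1/\underline\phi$. Hence $\max a/\min a\le C$ for a constant $C$ independent of the type and the history.

Fix $\omega'\in(\underline\omega,\omega_0)$ and let $\Omega'=[\underline\omega,\omega']$. Then
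$$\tilde\nu(\Omega')\ge c|\tilde\nu|,\qquad c=\mu(\Omega')/C>0.$$
It follows that
$$B_n(\tilde\nu_{1,t})\le|\tilde\nu|\Big(kMe^{-t\phi(\omega_0)}-c\,\underline\phi\,e^{-t\phi(\omega')}\min_{\Omega'}|v|\Big).$$
Since $\phi(\omega')<\phi(\omega_0)$, the first canonical deadline is bounded by some $S<\infty$ at all reachable posteriors.

By (1), for $\lambda\le1$ and $r=r^j$ with $j\ge2$, expression (A.6) is therefore at least $L|\tilde\nu|$, where $L>0$ is independent of the type, the history, and $\lambda$. Set $\bar\lambda_k=\min\{1,L\underline\phi/(2kM)\}$. Lemma 2 gives (A.8) for these rates. Convexity of $B_n$ extends it to all cutoff rates. ∎

Taking $\delta$ large in (a) shows that, for every $\lambda$, simple rules are optimal among strategies that sell only to $\bar x$-buyers.

### A.4 Proof of Theorem 1

Buyers who best reply obtain a nonnegative payoff and use cutoff rules. Apply Lemma 3(b) for each type and each realization of the seller's random draw. This gives
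$$\text{profit}\le\text{surplus}\le\bar V_k:=\int_YW_k\big(\mu g(y|\cdot)\big)\,dy,\qquad\text{with }u=v.$$

The canonical rules attain this surplus. Their deadlines are measurable in $y$, since $B_n$ and $g$ are continuous. They are finite, since $s_i$ is the first deadline for the reachable posterior $\mu g(y|\cdot)\phi^{i-1}$ with $k-i+1$ units.

It remains to implement them. Take any strategy with trade that posts a single offer, accepted exactly by $\bar x$-buyers. In state $\omega$ the offer is posted for an expected time $N(\omega)/\phi(\omega)$. The buyers' belief is thus proportional to $\mu N/\phi$. Signal $\bar x$ has posterior value $\int v_BN\,d\mu/\int N\,d\mu$, and every other signal has a strictly lower value. At that price buyers best reply and obtain zero, so profit equals surplus. ∎

### A.5 Learning from early sales

**Lemma 4.** *For each $\varepsilon>0$ there is a sequence $\gamma_k\to0$ with the following property. Suppose that an $\varepsilon$-selective offer $o$ and an offer $o'$ both have strictly positive rates that are at least $\lambda k/\eta$ in every state, where $\eta>0$. Let $u=v$, or $u=p'-v_S$ for some price $p'$. Then some strategy uses only these offers, makes all but at most $\sqrt k$ of its sales at $o'$, and satisfies*
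$$\frac1k\int uN\,d\mu\ge\int u^+d\mu-M\eta-\gamma_k.$$

*Proof.* Ignore breakdowns at first. Post $o$ until $n=\lfloor\sqrt k\rfloor$ units are sold, at date $T_n$. Let $\hat\omega$ minimize $|\log r_o(\hat\omega)-\log(n/T_n)|$ over $\Omega$. If $u(\hat\omega)>0$, post $o'$ until the inventory is sold. Otherwise exit.

In state $\omega$,
$$|\log r_o(\hat\omega)-\log r_o(\omega)|\le2\,\big|\log\big(r_o(\omega)T_n/n\big)\big|.$$
The variable $r_o(\omega)T_n$ is a sum of $n$ independent standard exponentials. The right side thus vanishes in probability, uniformly in $o$ and $\omega$.

After division by $r_o(\bar\omega)$, the rates of $\varepsilon$-selective offers form a compact family of continuous, positive, strictly increasing functions. Hence $\hat\omega\to\omega$ in probability, again uniformly. Uniform continuity of $v$ and $v_S$ gives the bound without the term $M\eta$.

If $\lambda>0$, the plan lasts at most $\eta/\lambda$ in expectation. A breakdown interrupts it with probability at most $\eta$, and changes the payoff by at most $kM$. ∎

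### A.6 Proof of Proposition 1

(a) Apply Lemma 4 with $u=v$, a single offer of rate $\phi$, and $\eta=\lambda_kk/\underline\phi+1/k$. The price in Appendix A.4 turns the resulting surplus into profit. No profile has surplus above $k\int v^+d\mu$.

(b) Let $n_t$ count the $\bar x$-buyers who arrive by date $t$. For $\omega<\omega_0$ in the support, the log-likelihood ratio of $\omega$ against $\omega_+$ is
$$L_t^\omega=\big(\phi(\omega_+)-\phi(\omega)\big)t-n_t\log\ell(\omega).$$

*Upper bound on the loss.* Sell to $\bar x$-buyers until some $L_t^\omega$ reaches $\log k$. In state $\omega_+$, each $\exp L_t^\omega$ is a nonnegative martingale starting at one. The maximal inequality bounds the probability of exit by $|\operatorname{supp}\mu|/k$. The bound also holds in higher states, since additional arrivals lower every $L_t^\omega$. The loss in states above $\omega_0$ is thus $O(1)$.

In a state $\omega<\omega_0$, the sequence $(L^\omega_{\tau_i})_i$ is a random walk with mean increment $I(\omega)>0$. Sales are bounded by its first passage time over $\log k$. By the elementary renewal theorem, $N(\omega)\le(1+o(1))\log k/I(\omega)$.

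*Lower bound on the loss.* Take the profile of Theorem 1. Let $\theta\le\tau_k$ be the date of exit or of the $k$-th sale, whichever comes first. Fix $\omega<\omega_0$, and let $G$ be the event that fewer than $k/2$ units are sold. The loss is $O(\log k)$ by the upper bound, so
$$\mathbb P_\omega(G)\to1,\qquad\mathbb P_{\omega_+}(G)=O(\log k/k).$$

Consider the laws, under $\omega$ and $\omega_+$, of the type and the arrival process stopped at $\theta$. Since $N(\omega)=\phi(\omega)\mathbb E_\omega[\theta]$, their relative entropy is
$$O(1)+\mathbb E_\omega[L_\theta^\omega]=O(1)+I(\omega)N(\omega).$$
By the data-processing inequality, it is at least
$$\mathbb P_\omega(G)\log\frac1{\mathbb P_{\omega_+}(G)}-\log2\ge(1-o(1))\log k.$$
Multiply the resulting bound on $N(\omega)$ by $\mu(\omega)|v(\omega)|$ and sum over $\omega<\omega_0$. ∎

## Appendix B. Proofs: equilibria

Write $q_k=N_k/k$.

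### B.1 Proof of Theorem 2

**Step 1.** *There are prices $P_k$ such that:*

1. *the seller's equilibrium payoff per unit is at least $\int(P_k-v_S)^+d\mu-o(1)$;*
2. *the expected number of sales at prices above $P_k$ is $o(k)$.*

Under (P), let $P_k$ be the posterior value of signal $\bar x$ under the passive belief. No higher price is accepted, which gives (2). Since there is trade, the passive belief is equivalent to $\mu$. Prices slightly below $P_k$ are therefore accepted surely by signal $\bar x$ and never by other signals. Apply Lemma 4 with $o=o'$ at such a price, within $1/k$ of $P_k$, and with $\eta=\lambda_kk/\underline\phi+1/k$. This deviation gives (1).

Under (G), let $b_k$ be the delay and put $\eta_k=\sqrt{b_k}+1/k$. Call an offer *fast* if its rate is strictly positive and at least $\lambda_kk/\eta_k$ in every state. If $\lambda_k=0$, every posted offer is fast. If $\lambda_k>0$, offers are posted for an expected time $b_k/\lambda_k$. The rate of any offer varies across states by a factor of at most $\kappa=1/\min f$. Expected sales at offers that are not fast are thus at most
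$$\kappa\,\frac{\lambda_kk}{\eta_k}\cdot\frac{b_k}{\lambda_k}=o(k).$$

For large $k$, some $\varepsilon$-selective offer $o$ must therefore be fast. Let $P_k$ be the supremum of the prices of fast offers. Then (2) holds. For (1), apply Lemma 4 to $o$ and to a fast offer $o'$ whose price $p'$ is within $1/k$ of $P_k$. Selling the first $\sqrt k$ units at a price other than $p'$ costs $o(k)$.

**Step 2.** *Passing to the limit.* Let
$$d_k=\frac1k\,\mathbb E\Big[\sum_{\text{sales}}(P_k-\text{price})^+\Big].$$
By (2), the seller's payoff per unit is $\int(P_k-v_S)q_k\,d\mu-d_k+o(1)$. Together with (1), this gives
$$\int\big[(P_k-v_S)^+-(P_k-v_S)q_k\big]d\mu+d_k\le o(1).$$
Both terms on the left are nonnegative, so both vanish.

From any subsequence, select a further subsequence along which $P_k\to p$ and $q_k\to q$ weakly. Then
$$\int\big[(p-v_S)^+-(p-v_S)q\big]d\mu=0.$$
Hence $q=1$ almost everywhere on $\{v_S<p\}$, and $q=0$ almost everywhere on $\{v_S>p\}$. Property (2) and $d_k\to0$ give the convergence of transaction prices.

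The buyers' payoff per unit is nonnegative and converges to $\int(v_B-p)q\,d\mu$. Thus $(p,q)$ is a single-price outcome.

Under (P), no buyer has a posterior value above $P_k$, so
$$\int(v_B-P_k)\,q_k\,d\mu\le0.\tag{B.1}$$
The limit is therefore competitive. ∎

### B.2 Proof of Theorem 3

For each price $p'$, the function $u=p'-v_S$ is upward if $v_S$ is weakly decreasing, and downward if $v_S$ is weakly increasing. Use the corresponding class of simple rules.

**Step 1.** *A break-even price.* A randomized, type-dependent simple rule is a probability measure on the product of $Y$ and the compact set of simple rules, with uniform marginal on $Y$. These measures form a convex, weakly compact set. The integrals $\int N\,d\mu$, $\int v_SN\,d\mu$, and $\int v_BN\,d\mu$ are continuous and linear on this set.

Let $\mathcal A_k(p')$ be the set of values of $\frac1k\int(v_B-p')N\,d\mu$ over the measures that maximize $\int(p'-v_S)N\,d\mu$. By the maximum theorem, $\mathcal A_k$ is upper hemicontinuous, and its values are nonempty compact intervals.

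Simple rules are optimal among strategies that sell only to $\bar x$-buyers. Lemma 4 therefore implies that
$$\int\Big[(p'-v_S)^+-(p'-v_S)\frac Nk\Big]d\mu\to0,\tag{B.2}$$
uniformly over prices $p'$ and maximizers. If $\mu(v_S=p')=0$, it follows that all elements of $\mathcal A_k(p')$ converge to $A(p')$.

The function $A$ is left-continuous, and the distribution of $v_S$ has at most countably many atoms. Every interval around $p$ thus contains non-atoms $p_+$ and $p_-$ with $A(p_+)>0>A(p_-)$. For large $k$, the sets $\mathcal A_k(p_+)$ and $\mathcal A_k(p_-)$ lie on opposite sides of zero. Hence $0\in\mathcal A_k(p_k)$ for some $p_k$ between these prices. Shrinking the interval slowly gives $p_k\to p$.

Choose an optimal randomized rule at $p_k$ whose expected sales satisfy $\int(v_B-p_k)N_k\,d\mu=0$. By (B.2), $q_k\to1$ in $L^1$ on $\{v_S<p\}$. In particular, there is trade for large $k$.

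**Step 2.** *The buyers' incentives.* The seller follows this rule, posting $p_k$ with a fixed message. Buyers hold the belief proportional to $\mu N_k/\phi$ at every offer. They accept if and only if the price is at most their posterior value.

Let $\zeta_k$ be the probability measure proportional to $\mu N_k$. Signal $\bar x$ has posterior value $\int v_B\,d\zeta_k=p_k$. Any other signal $x$ has posterior value
$$\frac{\int v_B\rho_x\,d\zeta_k}{\int\rho_x\,d\zeta_k},\qquad\rho_x=f(x|\cdot)/\phi.$$
Since $\rho_x$ is strictly decreasing, the gap between these two values is strictly positive for every nondegenerate $\zeta_k$. The gap is also weakly continuous in $\zeta_k$.

Because $\zeta_k\ge\mu q_k$, regularity gives
$$\liminf_k\int(v_B-p_k)^2d\zeta_k\ge\int_{\{v_S<p\}}(v_B-p)^2d\mu>0.$$
Thus $\zeta_k$ eventually lies in a compact set of nondegenerate measures. There is therefore $\delta>0$ such that, for all large $k$, every signal other than $\bar x$ has posterior value at most $p_k-\delta$. Exactly the $\bar x$-buyers accept $p_k$, and the belief is correct on the path by Appendix A.4.

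**Step 3.** *The seller's incentives.* After any deviation, buyers use cutoff rules. Every sale pays the seller at most $p_k-v_S$. If the offer is also accepted by a signal other than $\bar x$, a sale pays at most $p_k-v_S-\delta$. Her payoff is thus bounded by the value of the auxiliary problem with $u=p_k-v_S$ and penalty $\delta$.

For large $k$ we have $2\lambda_kkM\le\delta\underline\phi^2$. By Lemma 3(a), no deviation earns more than $\int_YW_k(\mu g(y|\cdot))\,dy$. This is her payoff under the chosen rule. ∎

### B.3 Proof of Proposition 2

**Trade does not vanish under (P).** Let $v_S$ be strictly monotone, and let $(p,q)$ be a limit constructed in Appendix B.1 under (P). We claim that $q\ne0$.

Suppose instead that $q=0$. Then $p\le\min v_S$. The minimum is attained only at an endpoint $\omega^m$ of $\Omega$, which belongs to the support. Let $\zeta_k$ be the probability measure proportional to $\mu N_k$. Both sides of the market have nonnegative payoffs, and (B.1) holds. Hence
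$$\min v_S\le\int v_S\,d\zeta_k\le\int v_B\,d\zeta_k\le P_k\to p\le\min v_S.$$
It follows that $\zeta_k$ converges to the point mass at $\omega^m$ and that $v(\omega^m)=0$. This is impossible at an endpoint.

**Part (a).** The function $H(\omega')=\mathbb E[v_B\mid\omega\ge\omega']-v_S(\omega')$ is continuous and strictly increasing on $[\underline\omega,\bar\omega)$. It is negative at $\underline\omega$ by assumption. It is positive at $\omega_0$ because $v_S(\omega_0)=v_B(\omega_0)$. So it has a unique zero $\omega^*\in(\underline\omega,\omega_0)$.

Since $A(v_S(\omega'))=\mu(\omega>\omega')H(\omega')$, the price $v_S(\omega^*)$ is regular. Theorem 3 gives existence.

A competitive outcome cannot have $p\ge v_S(\underline\omega)$, since then $q=1$ and $p=\mathbb E[v_B]$. A competitive outcome with $q\ne0$ therefore has $p=v_S(\omega')$ for an interior $\omega'$ with $H(\omega')=0$. It is thus unique. By Theorem 2 and the claim above, every subsequence has a further subsequence converging to it. Hence the whole sequence converges.

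**Part (b).** In a single-price outcome with strictly increasing $v_S$, the function $q$ has a nonincreasing version. Then $v\,(q-q(\omega_0))\le0$, so
$$\int vq\,d\mu\le q(\omega_0)\,\mathbb E[v]\le\max\{0,\mathbb E[v]\}.$$

**Part (c).** If the assertion fails, there is a sequence satisfying (P). By Theorem 2 and the claim above, it has a competitive limit $(p,q)$ with $q\ne0$.

Let $\omega'$ be the largest state in the support with $v_S(\omega')\le p$. Almost everywhere, $q=1$ below $\omega'$ and $q=0$ above it. Therefore
$$p=\frac{\int v_Bq\,d\mu}{\int q\,d\mu}\le\mathbb E[v_B\mid\omega\le\omega']<v_S(\omega')\le p,$$
a contradiction. ∎

## References

Akerlof, G. A. (1970). The market for "lemons": Quality uncertainty and the market mechanism. *Quarterly Journal of Economics* 84, 488–500.

Akkar, D. C. (2025). The (mis)use of information in decentralised markets. arXiv:2506.06848.

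Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2006). Dynamic monopoly pricing and herding. *RAND Journal of Economics* 37, 910–928.

Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2008). Monopoly pricing in the binary herding model. *Economic Theory* 37, 203–241.

de Meza, D., and D. C. Webb (1987). Too much investment: A problem of asymmetric information. *Quarterly Journal of Economics* 102, 281–292.

Herrera, H., and J. Hörner (2013). Biased social learning. *Games and Economic Behavior* 80, 131–146.

Hwang, I. (2018). Dynamic trading with developing adverse selection. *Journal of Economic Theory* 176, 761–802.

Karlin, S., and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 272–299.

Krishnamurthy, V. (2019). Convex stochastic dominance in Bayesian localization, filtering and controlled sensing POMDPs. arXiv:1904.00287.

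Lai, T. L., and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

Lauermann, S., and A. Wolinsky (2016). Search with adverse selection. *Econometrica* 84, 243–315.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics* 16, 521–533.

Martel, J., K. Mirkin, and B. Waters (2022). Learning by owning in a lemons market. *Journal of Finance* 77, 1737–1785.

Milgrom, P., and I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

Pesendorfer, W., and J. M. Swinkels (1997). The loser's curse and information aggregation in common value auctions. *Econometrica* 65, 1247–1281.

Preusser, J. (2025). Waiting for trade in markets with aggregate uncertainty. arXiv:2508.06132.

Preusser, J., and A. Speit (2023). Transparency in sequential common-value trade. CRC TR 224 Discussion Paper 487.

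Wilson, C. (1980). The nature of equilibrium in markets with adverse selection. *Bell Journal of Economics* 11, 108–130.
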